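# Convex Hulls of Multivariate First-Order Dominance Constraints with Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armbruster and Luedtke gave a compact description of the convex hull of a multivariate first-order stochastic dominance constraint when the outcome and the benchmark have the same number of equally likely realizations. We ask how far this result extends when the outcome has $N$ equally likely realizations and the benchmark has $M$. In dimension three or more the answer depends on divisibility. If $M$ divides $N$ or $N+1$, the hull has a linear formulation of polynomial size. For every other pair with $m=\min\{M,N\}$ large, there is a benchmark for which every linear formulation of the hull, with any number of auxiliary variables, has $2^{\Omega(m/\log m)}$ inequalities. In dimension two we prove the same lower bound with $m$ replaced by the distance from $N$ to the nearest multiple of $M$. Linear optimization subject to the dominance constraint alone is strongly NP-hard in dimension two when $M=2N$, and in dimension three when $M=N-1$ or $M=N+2$.

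**Keywords:** Stochastic dominance, extended formulations, integer programming

## 1 Introduction

A stochastic dominance constraint (Dentcheva and Ruszczyński, 2003) requires the random outcome $W$ of a decision to be preferable to a given benchmark $Y$. For random vectors in $\mathbb R^d$, the first-order constraint

$$W\succeq_1 Y \tag{1}$$

requires $\mathbb E[u(W)]\ge \mathbb E[u(Y)]$ for all nondecreasing $u$. Its feasible set is not convex, so it is usually modeled with integer variables. The strongest linear programming relaxation that such a model can have is the convex hull of the feasible set.

Armbruster and Luedtke (2015) derived several mixed-integer formulations of (1). Their Theorem 7 treats the case in which $W$ has $N$ equally likely realizations, $Y$ has $M$ equally likely realizations, and $M=N$. The convex hull is then the set defined by second-order dominance, and their formulation FSD3 attains it with $N^2$ auxiliary variables. FSD3 was by far the fastest of their first-order formulations on their budget allocation instances. When the outcome and the benchmark are sampled separately, however, the sample sizes need not agree. It is natural to ask which other pairs $(N,M)$ admit a formulation that is both compact and this strong.

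Our first contribution is one further family of such pairs. When $M$ divides $N+1$, the constraint can be expressed by spanning trees, and its hull has a formulation with $O(N^3+dN)$ inequalities.

Our second and main contribution shows that for $d\ge3$ the list ends there. If $M$ divides neither $N$ nor $N+1$, we construct a benchmark whose hull needs $2^{\Omega(m/\log m)}$ inequalities, where $m=\min\{M,N\}$ is large. Starting from equal sample sizes, one can thus add one benchmark realization and keep a compact hull. In the worst case one cannot add two or remove one. For $d=2$ we obtain the bound $2^{\Omega(k/\log k)}$, where $k$ is the distance from $N$ to the nearest multiple of $M$. This covers every fixed noninteger ratio $N/M$, but leaves the bivariate case with small $k$ open.

In §2 we define the problem and compare it with the cases already understood. The spanning tree formulation is in §3, and the lower bounds are in §4. We conclude in §5.

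## 2 Preliminaries

### 2.1 Problem definition and assumptions

The benchmark is a list of equally likely points $y^1,\dots,y^M\in\mathbb R^d$, which we call *atoms*. Repetitions are allowed, although our final bounds also hold for distinct atoms. The decision variables are the values $w^1,\dots,w^N\in\mathbb R^d$ of $W$ in $N$ equally likely *scenarios*. Scenario $j$ *dominates* atom $i$ if $w^j\ge y^i$.

We multiply all probabilities by $N$, so that a scenario has mass $1$ and an atom has mass $\rho:=N/M$. By Corollary 4 of Armbruster and Luedtke (2015), (1) holds if and only if there is a *plan* $p\ge0$ with

$$\sum_i p_{ij}=1\quad\forall j,\qquad \sum_j p_{ij}=\rho\quad\forall i,\qquad p_{ij}>0\implies w^j\ge y^i. \tag{2}$$

In words, each scenario must be *filled* with one unit of mass from atoms that it dominates. If some scenarios have been filled without overdrawing any atom, we can complete the plan by placing the remaining scenarios above all the atoms.

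Let $F\subseteq\mathbb R^{dN}$ be the set of $w=(w^1,\dots,w^N)$ that satisfy (1), and let

$$H=H_N(Y):=\operatorname{conv}F.$$

The set $F$ is a finite union of translated nonnegative orthants, one for each possible support of $p$. Hence $H$ is a polyhedron, and each face of $H$ is the convex hull of its points in $F$.

**Notation and conventions.** Vectors are compared coordinate by coordinate, and $z\vee z'$ is their coordinatewise maximum, or *join*. The *level* of a point is $\ell(z):=z_1+\dots+z_d$. The extension complexity $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. It does not increase when we pass to a face or an affine image. The stable set polytope of a graph $G$ is $\operatorname{STAB}(G)$. Throughout,

$$m:=\min\{M,N\},\qquad k:=\min_{q\in\mathbb Z}|N-qM|,\qquad \delta:=k/M.$$

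### 2.2 A comparison with known cases

If $M$ divides $N$, we can repeat every atom $N/M$ times. Theorem 7 of Armbruster and Luedtke (2015) then gives $\operatorname{xc}(H)\le N^2+dN$. The scalar version of that theorem is due to Dentcheva and Ruszczyński (2004), and Kuosmanen (2004) also modeled scalar dominance with permutation matrices.

For $d=1$ the sample sizes do not matter. Constraint (1) says that the $j$th smallest value of $W$ is at least the $\lceil jM/N\rceil$th smallest atom, so the benchmark can be replaced by one with $N$ atoms. For general probabilities, scalar formulations and valid inequalities were developed by Luedtke (2008) and Noyan and Ruszczyński (2008).

Two sources of hardness are familiar from chance constraints. With unequal scenario probabilities, a scalar benchmark with two values expresses a knapsack inequality, and knapsack polytopes can have superpolynomial extension complexity (Pokutta and Van Vyve, 2013; Avis and Tiwary, 2015). With equal probabilities, optimization under a joint chance constraint is NP-hard when the dimension is part of the input (Luedtke et al., 2010). Neither argument applies to equal probabilities in fixed dimension, and we know of no earlier superpolynomial lower bound for $H$ in that setting.

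## 3 A formulation when $M$ divides $N+1$

By repeating atoms we may assume that $M=N+1$. Let $\mathcal E$ be the edge set of the complete graph on $\{1,\dots,M\}$, and let $\mathcal T\subseteq\mathbb R^{\mathcal E}$ be its spanning tree polytope. For $e=\{i,i'\}$ put $y^e:=y^i\vee y^{i'}$.

**Theorem 1.** *Suppose $M=N+1$. Then $w\in H$ if and only if there is $z\ge0$ such that*

$$\sum_{e\in\mathcal E}y^e z_{ej}\le w^j\quad\forall j, \tag{3a}$$

$$\sum_{e\in\mathcal E}z_{ej}=1\quad\forall j, \tag{3b}$$

$$\Big(\sum_j z_{ej}\Big)_{e\in\mathcal E}\in\mathcal T. \tag{3c}$$

*Moreover, $w\in F$ if and only if $z$ can be chosen binary. Consequently $\operatorname{xc}(H)=O(N^3+dN)$ whenever $M$ divides $N+1$.*

The combinatorial step in the proof is a theorem of Lovász (1970), which also appears as the dragon marriage theorem of Postnikov (2009).

*Proof.* Let $\Gamma(S)$ be the set of atoms dominated by at least one scenario in $S$. By the supply and demand form of Hall's theorem, a plan exists if and only if $|S|\le\rho|\Gamma(S)|$ for all $S$. Since $\rho=N/(N+1)$, this is equivalent to

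$$|\Gamma(S)|\ge|S|+1\quad\text{for all nonempty } S. \tag{4}$$

We claim that (4) holds if and only if there are pairs $e_j\subseteq\Gamma(\{j\})$, $j=1,\dots,N$, that form a spanning tree. A nonempty forest with $|S|$ edges meets at least $|S|+1$ vertices, which proves one direction.

For the other, fix $S$ and consider the union of the complete graphs on the sets $\Gamma(\{j\})$, $j\in S$. Applying (4) to each component shows that this graph has rank at least $|S|$ in the graphic matroid. By the theorem of Rado (1942), this rank condition for all $S$ guarantees independent representatives $e_j$. They form a spanning tree because there are $M-1$ of them. This proves the statement about $F$.

Now take $N$ parallel copies $(e,j)$ of each edge. For $z\ge0$, constraint (3c) describes the base polytope of the resulting graphic matroid, and (3b) describes the base polytope of a partition matroid. The intersection of two matroid base polytopes is integral (Edmonds, 1970), so (3) projects onto $\operatorname{conv}F$. Finally, $\operatorname{xc}(\mathcal T)=O(M^3)$ (Martin, 1991). □

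## 4 Lower bounds for the other sample sizes

As in Fiorini et al. (2015), we obtain lower bounds by finding a hard polytope as the image of a face.

**Theorem 2.** *Let $G=(V,E)$ be a nonempty graph without isolated vertices, and let $n:=|V|+5|E|$. Suppose that either*

*(a) $d\ge2$ and $k\ge5n$, or*

*(b) $d\ge3$, $m\ge40n$, and $M$ divides neither $N$ nor $N+1$.*

*Then there is a benchmark $Y$ with $M$ atoms in $\mathbb Z^d$ such that $\operatorname{STAB}(G)$ is an affine image of a face of $H_N(Y)$. For fixed $d$, the coordinates of the atoms and the time needed to compute them are polynomial in $M+N$.*

**Corollary 3.** *There are absolute constants $c_0>0$ and $n_0$ such that the following hold, even for benchmarks with distinct atoms.*

1. *If $d\ge3$, $m\ge n_0$, and $M$ divides neither $N$ nor $N+1$, then some benchmark has $\operatorname{xc}(H)\ge2^{c_0m/\log m}$.*
2. *If $d=2$ and $k\ge n_0$, then some benchmark has $\operatorname{xc}(H)\ge2^{c_0k/\log k}$.*
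3. *Minimizing a linear function with nonnegative coefficients over $F$ is strongly NP-hard when $d=2$ and $N/M$ is any fixed positive noninteger rational. The same holds when $d=3$ and $M-N$ is any fixed integer other than $0$ and $1$.*

The corollary is proved in the appendix. To prove the theorem, we first reduce it to the construction of $n$ independent binary choices, which we call switches (§4.1). We then give three constructions of switches (§§4.2–4.4) and check that they cover all the cases (§4.5).

### 4.1 From switches to stable sets

A switch places two tokens at integer positions that depend on its state. We design the switches so that prescribing the multiset of all positions selects the stable sets of $G$.

Choose pairwise disjoint closed intervals in $[1,n]$ with integer endpoints: an interval $I_v$ of length $\deg v$ for each vertex, and an interval $I_e$ of length one for each edge. They contain $|V|+4|E|\le n$ integers in total, so this is possible. Divide $I_v$ into unit intervals $I_{ve}$, one for each edge $e$ at $v$. The $n$ switches are as follows.

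| Switch $g$ | First interval | Second interval | Sign |
|---|---|---|---|
| $v\in V$ | $I_v$ | $I_v$ | $+$ |
| $e\in E$ | $I_e$ | $I_e$ | $+$ |
| $(v,e)$ with $v\in e$ | $I_{ve}$ | $I_e$ | $-$ |
| $(e,v)$ with $v\in e$ | $I_e$ | $I_{ve}$ | $-$ |

Let $\Delta:=20n^2$. In state $t\in\{0,1\}$, switch $g$ has tokens at positions $a_g^t$ and $b_g^t$. For sign $+$, the positions $a_g^0,a_g^1$ are the left and right endpoints of the first interval, and $b_g^0-\Delta,\ b_g^1-\Delta$ are the right and left endpoints of the second. For sign $-$, left and right are exchanged. The two intervals have equal length, so

$$a_g^0+b_g^0=a_g^1+b_g^1. \tag{5}$$

Call a state vector $x\in\{0,1\}^n$ *balanced* if it gives the same multiset of positions as $x=0$.

**Lemma 4.** *The map $x\mapsto(x_v)_{v\in V}$ is a bijection from the balanced vectors to the incidence vectors of stable sets.*

*Proof.* A vector is balanced exactly when the net number of tokens that cross each unit interval is zero. For $I_{ve}$ and $\Delta+I_{ve}$ this says that $x_{(v,e)}=x_v=x_{(e,v)}$. Given these equations, the conditions for $I_e$ and $\Delta+I_e$, where $e=\{v,v'\}$, both say that $x_e=x_v+x_{v'}$. This has a binary solution $x_e$ if and only if $x_v+x_{v'}\le1$. □

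We next convert positions into levels. Put

$$R:=2\Delta,\qquad K:=4R^2+12RN,\qquad \lambda_r:=Kr+r^2\quad(r=0,\dots,R).$$

For distinct $r,r'\in\{0,\dots,R\}$ we have the supporting line inequality

$$(K-2r)(\lambda_{r'}-\lambda_r)-K^2(r'-r)=(r'-r)\big[K(r'-r)-2r(r+r')\big]>0, \tag{6}$$

because $0\le2r(r+r')\le4R^2<K$. Define

$$\Lambda:=\lambda_\Delta,\qquad \varepsilon:=\frac1{10n},\qquad \alpha_g^t:=\lambda_{a_g^t},\qquad \beta_g^t:=\lambda_{b_g^t}.$$

Both $\lambda_n$ and $\lambda_{\Delta+n}-\lambda_\Delta$ are at most $2n(K+\Delta)=\varepsilon\Lambda$. Hence

$$0<\alpha_g^t\le\varepsilon\Lambda,\qquad \Lambda<\beta_g^t\le(1+\varepsilon)\Lambda. \tag{7}$$

Also, $2\Lambda\le\lambda_R\le3\Lambda$ because $K\ge\Delta$.

A *realization* of the switches consists of the following data:

- a benchmark, a face $H'$ of $H$, and a set $J$ of scenarios, which we call *priced*;
- points $A_g^t$ of level $\alpha_g^t$ and $B_g^t$ of level $\beta_g^t$, where the points $A_g^t$ of different switches are distinct;
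- a list $Z_*$ of $|J|-2n$ points with levels in $\{\lambda_0,\dots,\lambda_R\}$.

Let $Z(x)$ be the list $Z_*$ together with $A_g^{x_g}$ and $B_g^{x_g}$ for all $g$. Let $T$ be the total level of $Z(0)$, so that $T\le3N\Lambda$. We require two properties.

**(R1)** Every ordering of every $Z(x)$ equals $(w^j)_{j\in J}$ for some $w\in F\cap H'$.

**(R2)** If $w\in F\cap H'$, then $\ell(w^j)\ge0$ for all $j\in J$. If in addition

$$\sum_{j\in J}\ell(w^j)<T+\Lambda/2, \tag{8}$$

then $w^j\ge z^j$ for all $j\in J$, for some ordering $(z^j)_{j\in J}$ of some $Z(x)$.

**Lemma 5.** *If the switches have a realization, then $\operatorname{STAB}(G)$ is an affine image of a face of $H$.*

*Proof.* Fix an ordering of $Z(0)$ indexed by $J$, and let $\lambda_{r_j}$ be the level of entry $j$. Define

$$c(w):=\sum_{j\in J}(K-2r_j)\,\ell(w^j),\qquad c^*:=\sum_{j\in J}(K-2r_j)\lambda_{r_j}\le KT.$$

Let $w\in F\cap H'$. If (8) fails, then

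$$c(w)\ge(K-2R)(T+\Lambda/2)>KT\ge c^*,$$

because $(K-2R)\Lambda/2>6RN\Lambda\ge2RT$. If (8) holds, take $x$ and $(z^j)$ from (R2), and write $\ell(z^j)=\lambda_{r'_j}$. By (6) and then (5),

$$c(w)\ge\sum_{j\in J}(K-2r_j)\lambda_{r'_j}\ge c^*+K^2\sum_{j\in J}(r'_j-r_j)=c^*.$$

Equality holds exactly when $w^j=z^j$ and $r'_j=r_j$ for all $j\in J$, and then $x$ is balanced. By (R1), every balanced $x$ arises in this way. Thus $H'':=\{w\in H':c(w)=c^*\}$ is a face of $H$, and it is the convex hull of these points.

It remains to recover $x_v$. Let $r$ be the left endpoint of $I_v$, and let $I_{ve}$ be the unit interval that starts there. Position $r$ is used only by switch $v$ in state $0$ and by switch $(v,e)$ in state $1$. For $w\in F\cap H''$ we therefore have

$$\sum_{j:\,r_j=r}w^j=\text{constant}+(1-x_v)A_v^0+x_vA_{(v,e)}^1, \tag{9}$$

where the constant comes from $Z_*$. The two points on the right are distinct, so $x_v$ is an affine function of $w$. Lemma 4 completes the proof. □

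In each construction below, $H'$ is obtained by requiring certain scenarios outside $J$ to attain a valid lower bound on their level or on one coordinate. We call these scenarios *pinned*. We verify (R1) by filling all pinned and priced scenarios, which also shows that there are at most $N$ of them. We omit the subscript $g$ when describing a single switch.

### 4.2 A bivariate construction

**Lemma 6.** *If $k\ge5n$, the switches have a realization in dimension two.*

*Proof.* **Clusters.** We have $0<\delta\le1/2$ and $\rho\equiv\pm\delta\pmod 1$. If $\rho\equiv\delta$, let $\tau$ be the least positive integer with $\tau\delta\ge1/3$. Otherwise let it be the least with $\tau\delta>1/3$. In both cases $\tau\delta\le2/3$, and

$$\tau\rho=q+\theta\quad\text{with } q\in\mathbb Z_{\ge0},\ \theta\in[1/3,2/3).$$

A *cluster* consists of $\tau$ atoms at one point. Put $\kappa:=\lceil1/\theta\rceil$ and $\sigma:=\lceil2/\theta\rceil-\kappa$. The pair $(\kappa,\sigma)$ is $(2,2)$, $(3,2)$ or $(3,3)$.

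**The benchmark.** Let $C:=24n\Lambda$. Each switch receives $\kappa+\sigma+1\le7$ clusters, at points $(\xi_i-C,-\xi_i)$ with integers $\xi_0<\dots<\xi_{\kappa+\sigma}$. For $i=0,\dots,\sigma+1$, *window* $i$ consists of clusters $i,\dots,i+\kappa-1$. Its join has level

$$\omega_i:=\xi_{i+\kappa-1}-\xi_i-C.$$

We choose the gaps $\xi_{i+1}-\xi_i$ so that

$$\omega_0=\beta^0,\qquad \omega_\sigma=\alpha^0,\qquad \omega_1=\alpha^1,\qquad \omega_{\sigma+1}=\beta^1,$$

and so that $\omega_2=0$ if $\sigma=3$. For $\kappa=2$ the gaps are $C+\omega_i$. For $\kappa=3$ we take the first gap to be $C/2$ and solve for the others in turn. There are at most five steps and $0\le\omega_i\le2\Lambda$, so every gap is within $10\Lambda$ of $C/2$. In both cases every gap is at least $(n+1)\Lambda$.

Place the switches one after another along this line, separated by gaps of $2C$. They use at most $7\tau n\le5n/\delta\le M$ atoms. Put all unused atoms at $(C,0)$.

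Let $B^0,A^0,A^1,B^1$ be the joins of windows $0,\sigma,1,\sigma+1$, respectively. The list $Z_*$ is empty, so $|J|=2n$.

**The face.** Every scenario has level at least $-C$, with equality only if it is located at a cluster. Pin $q$ times as many scenarios as there are clusters to level $-C$. Each of them dominates just one cluster, and a cluster can fill at most $q$ of them. Hence every cluster fills exactly $q$ and retains mass $\theta$.

**Property (R1).** A window retains mass $\kappa\theta\ge1$. Two scenarios that draw on windows $i\le i'$ of one switch can therefore both be filled if and only if the union of the windows has at least $\kappa+\sigma$ clusters. As $\sigma\le\kappa$, this is equivalent to

$$i'-i\ge\sigma. \tag{10}$$

The pairs $\{0,\sigma\}$ and $\{1,\sigma+1\}$ satisfy (10), which proves (R1).

**Property (R2).** A priced scenario that dominates an unused atom, or clusters of two switches, has level at least $C$. Any other priced scenario dominates a set of consecutive clusters of one switch, and it needs at least $\kappa$ of them. Its level is therefore nonnegative. If it dominates more than $\kappa$ clusters, its level is at least $(n+1)\Lambda$.

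Suppose (8) holds. By (7),

$$T+\Lambda/2\le n(1+2\varepsilon)\Lambda+\Lambda/2<(n+1)\Lambda.$$

So each priced scenario dominates exactly the clusters of one window. By (10), a switch serves at most two priced scenarios, because $2\sigma>\sigma+1$. Every switch therefore serves exactly two, with windows $\{0,\sigma\}$, $\{1,\sigma+1\}$ or $\{0,\sigma+1\}$.

The first two pairs have total level greater than $\Lambda$, and the third has total level greater than $2\Lambda$. The total over all switches is less than $(n+1)\Lambda$, so the third pair does not occur. This proves (R2). □

When $M=2N$ the construction is especially simple. Each switch consists of five distinct atoms on a line, and no scenario is pinned.

### 4.3 When $N$ is just above a multiple of $M$

If $k$ is small, the clusters of §4.2 consume too many atoms. A third coordinate lets us build a switch from three atoms.

**Lemma 7.** *If $N=qM+k$ with $q\ge1$ and $1\le k<M/3$, and $M\ge3n$, the switches have a realization in dimension three.*

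*Proof.* **The benchmark.** Each atom has mass $q+\delta$, where $0<\delta<1/3$. A switch receives the group of three atoms

$$u=(0,0,0),\qquad s^0=(\beta^1,\ \alpha^0-\beta^1+1,\ -1),\qquad s^1=(\alpha^1-\beta^0+1,\ \beta^0,\ -1).$$

Each of the other $M-3n$ atoms forms a group by itself, at $(1,0,-1)$. Put $A^t:=s^t$ and $B^t:=s^{1-t}\vee u$. Then $B^0=(0,\beta^0,0)$ and $B^1=(\beta^1,0,0)$, so all four points have the required levels.

Let $D:=9N\Lambda$, and translate the $i$th group, with its points $A^t$ and $B^t$, by $(iD,-iD,0)$. Translation preserves levels. A point that dominates atoms of two groups has level at least $D-5\Lambda\ge4N\Lambda$.

There are $qM$ priced scenarios. The list $Z(x)$ has $q$ copies of every atom, except that in each switch one copy of $s_g^{1-x_g}$ is replaced by $B_g^{x_g}$. Thus $Z_*$ has $q-1$ copies of each $s_g^t$ and $q$ copies of every other atom. Those other atoms have level $\lambda_0=0$.

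**The face.** Every scenario has third coordinate at least $-1$. Pin the third coordinate of the remaining $k$ scenarios to $-1$.

**Property (R1).** In a switch with state $t$, fill the scenario at $B^t$ with mass $\delta$ from $u$ and $1-\delta$ from $s^{1-t}$. Fill every other priced scenario from the atom at which it is located. This exhausts all the atoms $u$. The remaining mass is $k$, and all of it has third coordinate $-1$. It fills the pinned scenarios if their first two coordinates are large enough.

**Property (R2).** All atoms have nonnegative level, so all scenarios do too. Suppose (8) holds. As $T+\Lambda/2\le4N\Lambda$, each priced scenario dominates atoms of one group only.

A set $S$ of atoms in one group has mass less than $q|S|+1$, so it can fill at most $q|S|$ scenarios. By Hall's theorem, we can assign every priced scenario to an atom that it dominates, with at most $q$ scenarios per atom. Since $|J|=qM$, every atom gets exactly $q$.

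An atom $u$ has mass greater than $q$, and no pinned scenario dominates it. Hence some priced scenario assigned to $s^0$ or $s^1$ in the same group also dominates $u$. That scenario is at least $B^1$ or $B^0$, respectively. Choosing one such scenario in each switch proves (R2). □

### 4.4 When $N$ is just below a multiple of $M$

Theorem 1 shows that a construction for this case must use $k\ge2$. Ours uses it to create two separate reserves of mass.

**Lemma 8.** *If $N=qM-k$ with $2\le k\le M/8$, and $M\ge18n$, the switches have a realization in dimension three.*

*Proof.* **The benchmark.** Each atom has mass $q-\delta$. Let $L:=\lfloor1/\delta\rfloor$. Then

$$\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{L-1}3\Big\rfloor\ge\frac k3\cdot\frac{1/\delta-4}{3}=\frac{M-4k}9\ge n.$$

We can therefore divide the switches into at most $\lfloor k/2\rfloor$ nonempty *blocks* so that the number $\nu$ of switches in each block satisfies $3\nu+1\le L$.

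A switch receives a triple of atoms $s^0,s^1,u$. Here

$$s^0=(\beta^1,\ 0,\ \alpha^0-\beta^1),\qquad s^1=(0,\ \beta^0,\ \alpha^1-\beta^0),$$

and $u$ is obtained from $s^0\vee s^1$ by increasing the first coordinate until the level is $\lambda_R$. This is possible because $\ell(s^0\vee s^1)\le(1+2\varepsilon)\Lambda\le\lambda_R$. The third coordinates of all three atoms lie in $[-2\Lambda,-(1-\varepsilon)\Lambda]$. Put $A^t:=s^t$, and let $B^t$ be $s^{1-t}$ with its third coordinate raised to zero. These points have the required levels.

Let $D:=9N\Lambda$. Translate the $i$th triple of a block, with its points $A^t$ and $B^t$, by $(iD,-iD,0)$, for $i=1,\dots,\nu$. Add to the block

- a *lower reserve* of $L-\nu$ atoms at $(0,-nD,-2\Lambda)$, and
- an *upper reserve* of $\nu+1$ atoms at $(0,-nD,0)$.

Then translate the whole $h$th block by $h(n+1)(D,-D,0)$. A block has $L+1+3\nu\le2L$ atoms, so at most $kL\le M$ atoms are used. Put the unused atoms at $(D,0,0)$.

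Call a point *far* if it dominates an unused atom, atoms of two blocks, or atoms of two triples. A far point has level at least $D-2\Lambda\ge4N\Lambda$.

There are $3qn$ priced scenarios. The list $Z(x)$ has $q$ copies of each atom of each triple, except that one copy of $s_g^{1-x_g}$ is replaced by $B_g^{x_g}$. Thus $Z_*$ has $q-1$ copies of each $s_g^t$ and $q$ copies of each $u$.

**The face.** We pin scenarios in two stages. The sums below range over the blocks.

First, every scenario has level at least $-nD-2\Lambda$, with equality only at a lower reserve. Pin $\sum(q(L-\nu)-1)$ scenarios to this level. A lower reserve can fill at most $q(L-\nu)-1$ of them, so each fills exactly that many. It retains mass $1-(L-\nu)\delta<1$.

On this face, every other scenario is far, or dominates an atom of a triple, or dominates an upper reserve. Its level is therefore at least $-nD$, with equality only at an upper reserve. In the second stage, pin $\sum(q(\nu+1)-1)$ further scenarios to level $-nD$.

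The two reserves of a block have total mass $(L+1)(q-\delta)<q(L+1)-1$. Hence each block receives at most, and so exactly, $q(\nu+1)-1$ of the scenarios pinned in the second stage. After both stages, the two reserves of a block together retain mass

$$2-(L+1)\delta<1. \tag{11}$$

**Property (R1).** Fill each pinned scenario from the reserve at which it is located. The lower reserve retains $1-(L-\nu)\delta\ge\nu\delta$, and the upper reserve retains $1-(\nu+1)\delta\ge2\nu\delta$.

In a switch with state $t$, fill each scenario from its own atom, regarding $s^{1-t}$ as the atom of $B^t$, with three adjustments:

- one scenario at $s^t$ takes $\delta$ of its unit from the lower reserve;
- one scenario at $u$ takes $\delta$ of its unit from $s^{1-t}$;
- the scenario at $B^t$ takes $2\delta$ of its unit from the upper reserve.

Each of these scenarios dominates the atoms that it uses. Every atom of the triple supplies exactly $q-\delta$, and neither reserve is overdrawn.

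**Property (R2).** By (11), each priced scenario is far or dominates an atom of a triple. Its level is therefore nonnegative. Suppose (8) holds. Then no priced scenario is far.

By (11), a set $S$ of triple atoms in one block, together with what remains of that block's reserves, has mass less than $q|S|+1$. As in Lemma 7, Hall's theorem assigns each priced scenario to a triple atom that it dominates, with exactly $q$ scenarios per atom.

Call a priced scenario *extended* if it dominates an atom that its assigned atom does not dominate. To be extended, it must dominate the upper reserve, or be assigned to $s^t$ and dominate $s^{1-t}$. In either case its level exceeds that of its assigned atom by at least $(1-\varepsilon)\Lambda$.

Let $T_0$ be $q$ times the total level of the triple atoms. By (7),

$$T+\Lambda/2\le T_0+(n+0.6)\Lambda<T_0+(n+1)(1-\varepsilon)\Lambda.$$

Writing $\eta_g$ for the number of extended scenarios in switch $g$, we conclude that

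$$\sum_g\eta_g\le n. \tag{12}$$

Let $U_g$ be the largest subset of triple $g$ whose assigned scenarios dominate only atoms of $U_g$ and of the lower reserve. It exists because this property is closed under unions. Let $U$ be the union of the sets $U_g$ in one block. The $L-\nu+|U|$ atoms of $U$ and the lower reserve must fill $q(L-\nu+|U|)-1$ scenarios. This gives $(L-\nu+|U|)\delta\le1$, and hence $|U|\le\nu$. Summing over the blocks,

$$\sum_g|U_g|\le n. \tag{13}$$

Call a switch *regular* if it has exactly one extended scenario, and this scenario is assigned to $s^0$ or $s^1$ and dominates the upper reserve. The possibilities for a switch are as follows.

- If $\eta_g=0$, then $|U_g|=3$.
- If $\eta_g=1$ and the extended scenario is assigned to $u$, then $U_g\supseteq\{s^0,s^1\}$.
- If $\eta_g=1$ and the extended scenario does not dominate the upper reserve, then $|U_g|=3$.
- If the switch is regular, with its extended scenario assigned to $s^t$, then $s^{1-t}\in U_g$.
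- Otherwise $\eta_g\ge2$.

In every case $2|U_g|+3\eta_g\ge5$, and the inequality is strict unless the switch is regular. By (12) and (13), these $n$ quantities sum to at most $5n$. So every switch is regular. Its extended scenario, if assigned to $s^t$, is at least $B^{1-t}$. This proves (R2). □

### 4.5 Proof of Theorem 2

Appending a zero coordinate to every atom replaces $H$ by its product with an orthant. It therefore suffices to work in the smallest dimension available in each case.

If $k\ge5n$, we use Lemma 6. Otherwise we are in case (b), and $1\le k<5n\le m/8$. If $N=qM+k$, then $q\ge1$ because $k<N$, and Lemma 7 applies. If $N=qM-k$, then $k\ge2$ because $M$ does not divide $N+1$, and Lemma 8 applies.

In each case Lemma 5 gives the required face. All coordinates are explicit integers of magnitude polynomial in $M+N$. □

## 5 Concluding remarks

With equally likely realizations and at least three criteria, the convex hull of a first-order dominance constraint is always compact when $N\equiv0$ or $-1\pmod M$. For every other residue it can require $2^{\Omega(m/\log m)}$ inequalities. The same bound applies to any mixed-integer formulation whose relaxation, like that of FSD3, projects onto the hull. A modeler who controls the sample sizes can avoid this obstruction by choosing them accordingly.

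Our bounds concern the exact hull and the worst benchmark. They do not rule out good approximate formulations, or compact exact ones for particular benchmarks.

The classification is also incomplete in dimension two. There our bound is superpolynomial in $M+N$ only when $k/\log k$ grows faster than $\log(M+N)$. The constructions of §4.3 and §4.4 rely on the third coordinate, and we do not settle the bivariate cases $M=N-1$ and $M=N+2$.

## References

B. Armbruster and J. Luedtke. Models and formulations for multivariate dominance-constrained stochastic programs. *IIE Transactions*, 47:1–14, 2015. Statement numbers refer to the preprint of June 22, 2011.

D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14:548–566, 2003.

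D. Dentcheva and A. Ruszczyński. Semi-infinite probabilistic optimization: first-order stochastic dominance constraints. *Optimization*, 53:583–601, 2004.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), article 17, 2015.

M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

T. Kuosmanen. Efficient diversification according to stochastic dominance criteria. *Management Science*, 50:1390–1406, 2004.

L. Lovász. A generalization of Kőnig's theorem. *Acta Mathematica Academiae Scientiarum Hungaricae*, 21:443–446, 1970.

J. Luedtke. New formulations for optimization under stochastic dominance constraints. *SIAM Journal on Optimization*, 19:1433–1450, 2008.

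J. Luedtke, S. Ahmed, and G. L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 122:247–272, 2010.

R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10:119–128, 1991.

N. Noyan and A. Ruszczyński. Valid inequalities and restrictions for stochastic programming problems with first order stochastic dominance constraints. *Mathematical Programming*, 114:249–275, 2008.

S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

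## A Proof of Corollary 3

**Size bounds.** Göös et al. (2018) construct graphs of bounded degree with

$$\operatorname{xc}(\operatorname{STAB}(G))\ge2^{\Omega(|V|/\log|V|)}.$$

Attaching a new neighbor to each isolated vertex does not decrease this extension complexity. For these graphs $n=O(|V|)$. We can therefore apply Theorem 2 with $|V|=\Omega(m)$ in case (b) and $|V|=\Omega(k)$ in case (a). This proves claims 1 and 2, apart from the distinctness of the atoms, which we treat last.

**A single objective.** The face $H''$ of Lemma 5 is obtained by minimizing at most three linear functions in turn: one or two sums that pin scenarios, followed by $c$. These functions have nonnegative integer coefficients of polynomial magnitude. The vertices of $H$ are integral and have polynomial magnitude, since their components are joins of atoms.

A positive combination $\bar c$ of these functions, with integer weights of polynomial magnitude, therefore has $H''$ as its set of minimizers. Its coefficients are positive on all coordinates of priced scenarios.

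Let $\varphi$ be a linear function of those coordinates. For all large $\mu$, the function $\mu\bar c+\varphi$ has nonnegative coefficients and attains its minimum over $H$ on $H''$. If $\varphi$ has integer coefficients of polynomial magnitude, then a value of $\mu$ of polynomial magnitude suffices.

**NP-hardness.** Given a graph without isolated vertices, we can choose $M,N=O(n)$ in any of the families of claim 3 so that Theorem 2 applies. By (9), each vertex $v$ has a linear function $\varphi_v$ of the priced coordinates, with coefficients in $\{0,\pm1\}$, such that

$$\varphi_v=\text{constant}+h_vx_v\quad\text{on }H''.$$

Here $h_v$ is a positive integer of polynomial magnitude. Let

$$Q:=|V|\max_v h_v+1,\qquad \varphi:=-\sum_v\lceil Q/h_v\rceil\varphi_v.$$

Up to a known constant, the minimum of $\mu\bar c+\varphi$ over $F$ is the negative of the maximum weight of a stable set, where vertex $v$ has weight $h_v\lceil Q/h_v\rceil\in[Q,Q+h_v)$. Dividing this maximum weight by $Q$ and rounding down gives the stability number of $G$. All numbers have polynomial magnitude, so the problem is strongly NP-hard.

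**Distinct atoms.** For a matrix $p\ge0$ with the marginals in (2), define $w(p,Y)$ by

$$w^j(p,Y):=\bigvee_{i:\,p_{ij}>0}y^i.$$

A linear function with nonnegative coefficients attains its minimum over $H_N(Y)$ at one of these finitely many points. The possible supports of $p$ do not depend on $Y$, so the minimum is continuous in $Y$.

For claim 3, let $S$ be the sum of the objective coefficients. Multiply all atoms by $MS+1$, and then add $i$ to the first coordinate of atom $i$. The atoms become distinct. The new optimal value is $MS+1$ times the old one, plus a number in $[0,MS]$, so the old value can be recovered.

For claims 1 and 2, let $\pi$ be the affine map from $H''$ onto $\operatorname{STAB}(G)$. For each facet inequality $f\cdot x\le f_0$ of $\operatorname{STAB}(G)$, the construction above gives a vector $c_f\ge0$ such that

$$c_f\cdot w-\min_{w'\in H}c_f\cdot w'=f_0-f\cdot\pi(w)\quad\text{for all } w\in H''.$$

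For each stable set $X$, choose a point of $F\cap H''$ that maps to its incidence vector, and let $p_X$ be a plan for that point. Lowering the point to $w(p_X,Y)$ keeps it feasible and cannot increase $\bar c$. So it stays in $H''$, and its priced coordinates do not change.

For any benchmark $Y'$ with $M$ atoms, consider the nonnegative matrix

$$\Sigma_{f,X}(Y'):=c_f\cdot w(p_X,Y')-\min_{w'\in H_N(Y')}c_f\cdot w'.$$

Its entries are slacks of valid inequalities at points of $H_N(Y')$. By the factorization argument of Yannakakis (1991), its nonnegative rank is at most $\operatorname{xc}(H_N(Y'))+1$. At $Y'=Y$ it is the slack matrix of $\operatorname{STAB}(G)$, whose nonnegative rank equals $\operatorname{xc}(\operatorname{STAB}(G))$ by Yannakakis's theorem.

The matrix $\Sigma(Y')$ is continuous in $Y'$. The matrices of nonnegative rank at most a given number form a closed set, because the factors can be rescaled to stay bounded along a convergent sequence. Hence

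$$\operatorname{xc}(H_N(Y'))\ge\operatorname{xc}(\operatorname{STAB}(G))-1$$

for all $Y'$ in a neighborhood of $Y$. This neighborhood contains benchmarks with distinct atoms. □
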